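# Minmax Regret Maximal Covering with Edge Demands Is ∃ℝ-Complete on a Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Minmax Regret Maximal Covering Location Problem with edge demands when the number of facilities is part of the input. Baldomero-Naranjo, Kalcsics and Rodríguez-Chía solved the single-facility problem in polynomial time and left the multi-facility version open. We show that, with unknown linear demand, this version is complete for the existential theory of the reals already on a path with unit edge lengths. This holds although both the deterministic problem and the evaluation of the regret are polynomial on paths. Optimal locations can be arbitrary algebraic numbers, and even finding the edges that contain them is ∃ℝ-hard. With unknown constant demand, the problem is strongly NP-complete on paths and $\Sigma_2^p$-complete on trees. On trees, the deterministic problem with edge demands is already NP-complete.

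## 1 Introduction

The Maximal Covering Location Problem (MCLP) of Church and ReVelle (1974) asks for $p$ facilities that bring as much demand as possible within distance $R$ of a facility. When demand is concentrated at the nodes of a network, the search can be restricted to a small set of candidate sites, called a Finite Dominating Set (FDS), see Church and Meadows (1979). On trees, the problem is then polynomial for arbitrary $p$ (Megiddo et al., 1983).

Demand distributed along the edges was studied by Berman et al. (2016), who solved the single-facility problem exactly and treated several facilities heuristically. Blanquero et al. (2016) gave a branch-and-bound method that chooses edges for the facilities and positions on these edges. Baldomero-Naranjo et al. (2021) added uncertainty: the demand on each edge is an unknown constant or linear function between given bounds, and the maximal regret is minimised. They obtained polynomial algorithms for one facility, in line with earlier results for node demand (Averbakh and Berman, 2000; Berman and Wang, 2011), and proposed the multi-facility version for future research.

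On general networks, that version inherits NP-hardness from the deterministic problem. The effect of edge demand and uncertainty must therefore be measured on paths and trees. Results for other minmax regret problems suggest two possible outcomes. Polynomial problems often become NP-hard under interval data (Averbakh and Lebedev, 2004; Aissi et al., 2009; Kasperski and Zieliński, 2026). NP-hard combinatorial problems often become $\Sigma_2^p$-complete (Deineko and Woeginger, 2010; Grüne et al., 2026).

Our main result is that linear edge demand leads to a third outcome. The class ∃ℝ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations has a real solution. It lies between NP and PSPACE and is widely believed to be larger than NP. We prove that minmax regret covering of a single street is complete for this class. Table 1 collects our complexity results.

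**Table 1.** Complexity of the decision problems when $p$ is part of the input.

| Network | Known constant demand | Unknown constant demand | Unknown linear demand |
|---|---|---|---|
| Path | polynomial | strongly NP-complete | ∃ℝ-complete |
| Tree or general | NP-complete | $\Sigma_2^p$-complete | ∃ℝ-hard and $\Sigma_2^p$-hard |

We also prove a universality theorem in the sense of Mnëv (1988): the optimal solutions on a path can reproduce the solution set of any bounded polynomial system. This rules out, unconditionally, an FDS of the kind used for one facility. The difficulty is not merely one of writing down exact coordinates, since placing the facilities within half an edge of an optimal solution is also ∃ℝ-hard.

Algebraic obstructions were known for the planar Weber problem (Bajaj, 1988), where they arise from Euclidean distances. Hardness over the reals was recently shown for certifying the regret of a given policy in robust Markov decision processes (Engelen et al., 2026). In our instances, distances are measured on a line, the uncertainty is independent across edges, and the regret of a given solution is easy to compute. We know of no published ∃ℝ-completeness result for a network location problem.

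Section 2 states the problem and derives the upper bounds. Section 3 contains the main construction. Sections 4 and 5 treat constant and linear demand, respectively, and Section 6 concludes. The appendix states the results that we use from the literature.

## 2 Definitions and Problem Description

Let $G=(V,E)$ be a network with positive edge lengths, identified with the set of its points. All data are rational, and $p$ is given in unary. For $X=(x_1,\dots,x_p)\in G^p$, let $C(X)$ be the set of points within distance $R$ of some $x_i$.

Each edge $e$ carries bounds $0\le lb_e\le ub_e$, and a *realisation* $w$ satisfies $lb_e\le w_e\le ub_e$ on every edge. In the *constant case* these three functions are constant on each edge, and in the *linear case* they are affine. We treat them as densities with respect to length. This differs from the convention of Baldomero-Naranjo et al. (2021) only by a factor equal to the edge length. Define

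$$g(X,w)=\int_{C(X)}w,\qquad r(X)=\max_{w}\,\max_{Y\in G^p}\big(g(Y,w)-g(X,w)\big),\qquad r^*=\min_{X\in G^p}r(X).$$

We call $Y$ an *alternative*. The problem of minimising $r$ is denoted by ($p$-MMR-EMCLP). Its decision version asks whether $r^*\le\rho$ for a given $\rho$. The *deterministic problem* is to maximise $g(\cdot,w)$ for a known $w$.

A *corner realisation* is one in which every $w_e$ equals one of its two bounds at each end of $e$. There are at most four choices per edge. Since $g$ is linear in $w$, the maximum in $r(X)$ is attained at a corner realisation, as Baldomero-Naranjo et al. (2021) observed for $p=1$.

**Lemma 1.** *In the constant case, $r$ has a minimiser of polynomial encoding length. For every corner realisation $w$, the function $g(\cdot,w)$ has a maximiser of polynomial encoding length.*

**Proof.** Assign each facility to an edge and let $x_i$ be its distance from one end node. The covered part of any edge is a union of intervals. Their endpoints are maxima and minima of polynomially many functions of the form $\mathrm{const}$ or $\mathrm{const}\pm x_i$. Fixing the order of these functions defines a polytope on which the covered length of every edge is affine in $X$. Finitely many such polytopes cover $G^p$.

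Hence $g(\cdot,w)$ is maximised at a vertex of one of them, and its maximum $g^*(w)$ has polynomial encoding length. On each polytope, minimising $r$ is a linear program with $p+1$ variables and additional constraints $\varrho\ge g^*(w)-g(X,w)$, one per corner realisation. Every constraint has polynomial encoding length, so the same is true of an optimal vertex. □

### 2.1 Packings on a path

Let $G=[0,\Lambda]$ be a path, number the facilities from left to right, and put $D=2R$. We assume $pD<\Lambda$, as otherwise the whole path can be covered. A solution is a *packing* if the intervals $[x_i-R,x_i+R]$ lie in $G$ and have disjoint interiors.

**Lemma 2.** *For every $X$ there is a packing $X'$ with $C(X)\subseteq C(X')$. If all lower bounds are positive, every optimal solution is a packing.*

**Proof.** Let $a_i=x_i-R$, $a'_0=-D$ and $a'_i=\max\{a_i,a'_{i-1}+D\}$. By induction, the intervals of length $D$ starting at $a'_1,\dots,a'_i$ cover $[\max\{a_i,0\},a'_i+D]$, so no coverage is lost.

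Next, replace $a'_i$ by $\min\{a'_i,\Lambda-(p-i+1)D\}$. The intervals that move form a final subsequence. They now tile a final segment of $G$, which contains every point of $G$ that they covered before. The result is a packing. If $X$ is not a packing, then $C(X)$ has length less than $pD$, which gives the second claim. □

**Proposition 1.** *On a path, in both the constant and the linear case, the deterministic problem is solvable in polynomial time. The value $r(X)$ can be computed with polynomially many arithmetic operations and comparisons, and in polynomial time if $X$ is rational.*

**Proof.** Fix a corner realisation $w$. Among the packings that maximise $g(\cdot,w)$, take one with the largest sum of coordinates. Consider a maximal block $[a,a+kD]$ of $k$ abutting intervals.

If neither end of the block is a node, it can slide in both directions. The derivative of its covered demand is $w_{e'}(a+kD)-w_e(a)$, where $e$ and $e'$ contain the two ends. This affine function vanishes at $a$ by optimality. It does not vanish identically, since the block could otherwise be moved to the right. Thus $a$ is determined by $k$, two edges, and their corner functions.

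It follows that all left ends of intervals lie in a computable set $Q$ of $\mathcal O(|E|^2p^2)$ rationals, which depends neither on $w$ nor on $X$.

Cut the path at the nodes and at $Q\cup(Q+D)$, and scan it from left to right. A state records the current cut point, the corner function of the current edge, the number of intervals started, and the left end of the last one. Covering a segment earns its demand. Choosing the corner function $w_e$ costs $\int_{C(X)\cap e}w_e$. Then $r(X)$ is the length of a longest path in this acyclic state graph, which has polynomial size. Omitting the costs solves the deterministic problem. □

## 3 Encoding Equations on a Path

A *separable system* has variables $z\in[-1,1]^n$ and functions

$$P_i(z)=\sum_{k=1}^n q_{ik}(z_k),\qquad i=1,\dots,m,$$

where $m$ is even. Each $q_{ik}(u)$ is a combination of $1,u,u^2,|u|$ with integer coefficients of absolute value at most $A$, for an integer $A\ge1$. The *residual* is

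$$\operatorname{res}(z)=\max\{|z_1+\dots+z_n|,\ |P_1(z)|,\dots,|P_m(z)|\},$$

and $z$ is a *solution* if $\operatorname{res}(z)=0$. Requiring the variables to sum to zero is no restriction, because each variable $z_k$ can be given a companion $z'_k$ with $z_k+z'_k=0$. The equation $0=0$ adjusts the parity of $m$. We make these additions without further mention.

**Theorem 1.** *From a separable system one can compute, in time polynomial in $n,m,A$, an instance on a path, a rational $\rho$, an integer $\Gamma$, and a map $z\mapsto X(z)$ from $[-1,1]^n$ to packings, with the following properties.*

1. *All edges have unit length. The numbers $R$, $\Gamma$ and the values of the bounds at the ends of the edges are positive integers, polynomially bounded in $n,m,A$.*
2. *Each coordinate of $X(z)$ is a fixed integer, or a fixed integer plus or minus some $z_k$. For every $k$, some coordinate is a fixed integer plus $z_k$.*
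3. *We have $r(X)\ge\rho$ for all $X$, and $r(X(z))\le\rho+\Gamma\operatorname{res}(z)$ for all $z$.*
4. *If $X$ is a packing with $r(X)\le\rho+\varepsilon$, then some $z$ satisfies $\operatorname{res}(z)\le\Gamma\varepsilon$ and $\|X-X(z)\|_\infty\le\Gamma\varepsilon$.*

*In particular, $r^*=\rho$ if and only if the system has a solution. The optimal solutions are then exactly the $X(z)$ with $\operatorname{res}(z)=0$.*

*This holds in the linear case. If no $q_{ik}$ contains $u^2$, the bounds are constant on each edge and it also holds in the constant case.*

We first describe packings in a different way, then build the instance, and finally prove the theorem.

### 3.1 Trajectories

Take an integer $T$, the path $[0,(p+1)T]$, and $R=T/2$. The intervals of a packing are $[(i-1)T+\theta_i,\ iT+\theta_i]$ with $0\le\theta_1\le\dots\le\theta_p\le T$. Let $\kappa(\tau)$ be the number of indices with $\theta_i\le\tau$. Up to finitely many points, the uncovered set is

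$$\{\kappa(\tau)T+\tau:\ 0\le\tau<T\}.$$

We call $\tau$ the *time*, the interval $[s,s+1)$ *stage* $s$, and $h(\tau)=\kappa(\tau)-\lfloor\tau\rfloor$ the *level*. The function $h$ is the *trajectory* of the packing. Trajectories are exactly the right-continuous integer step functions with $0\le h(\tau)+\lfloor\tau\rfloor\le p$ that obey the following rule:

> The level may rise at any time. It may fall only at integer times, and then only by one.

The point at level $h$ and time $\tau$ is $(h+\lfloor\tau\rfloor)T+\tau$, and we write $w(h,\tau)$ for its demand. The points with a given level and stage form a unit segment, called a *cell*. Each cell will consist of two edges of length $1/2$. The *loss* of a trajectory is its uncovered demand,

$$L(h,w)=\int_0^T w(h(\tau),\tau)\,d\tau .$$

Adding one constant to all bounds does not change differences of losses. We therefore allow negative bounds for now and consider only packings. At the end we add a constant, after which Lemma 2 justifies this restriction.

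Let $w^h$ equal $ub$ on the set left uncovered by $h$, and $lb$ elsewhere. This is the usual extreme scenario of minmax regret optimisation (Aissi et al., 2009), although here it need not be an admissible realisation. Put

$$\hat r(h,h')=L(h,w^h)-L(h',w^h)=\int_{h(\tau)\ne h'(\tau)}\big(ub(h(\tau),\tau)-lb(h'(\tau),\tau)\big)\,d\tau. \tag{1}$$

For every realisation $w$ we have $L(h,w)-L(h',w)\le\hat r(h,h')$. If $h'$ is constant on every stage, equality holds for the admissible realisation that equals $lb$ on the cells of $h'$ and $ub$ on all other cells. Hence

$$\max_{h'\text{ constant on stages}}\hat r(h,h')\ \le\ r(h)\ \le\ \max_{h'}\hat r(h,h'). \tag{2}$$

### 3.2 The instance

Large upper bounds will keep the solution on a prescribed route, while large lower bounds keep the alternative on a set of parallel levels. Separating the two sides in this way is familiar from hardness proofs for minmax regret shortest paths (Averbakh and Lebedev, 2004). Here the route sweeps across the levels once per variable, and the real times at which it moves encode the value of that variable.

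Set $q_{0k}=q_{m+1,k}=0$, so that $P_0=P_{m+1}=0$, and define

$$\varphi_{ik}(u)=(4A+1)u+q_{ik}(u),\qquad i=0,\dots,m+1 .$$

On $[-1,1]$ we have $|\varphi_{ik}|\le9A$, and $1\le\varphi'_{ik}\le9A$ away from $0$. Let $J=2m+2$. For $j=1,\dots,J$, level $2j$ is called *lane* $j$.

**Stages.** Time consists of an opening stage, $n$ rounds, and a closing stage. Round $k$ consists of the four middle rows of Table 2, in that order. Thus $T=2+n(7m+4)$, and we take $p=2J+T$. The cells at the levels in the second column are the *guide cells*.

**Table 2.** Stages, guide cells, and lower bounds on the lanes.

| Stage | Guide levels | $lb$ on lane $j$ (zero if not specified) |
|---|---|---|
| opening | $2$ | $-jM$ |
| transfer $(k,i)$, $i=1,\dots,m+1$ | $4i-2$ and $4i$ | $-(1-\pi)\delta_{jk}(t)$ for $j=2i-1,\,2i$ |
| correction $k$ | $2J$ | $-\gamma_{jk}$ |
| test $(k,i)$, $i=1,\dots,m$, two stages each | $2J$ | first $M$, then $-M$, for $j=2i+1$ |
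| return $k$, $2J-2$ stages | $2J-1,2J-2,\dots,2$ in turn | |
| closing | $2$ | $jM$ |

**Probes.** We single out $N=J+nm$ alternatives, called *probes*. There is one constant trajectory on each lane. In addition, for each test $(k,i)$ there is a probe that follows lane $2i$ until the midpoint $\tau_{ki}$ of the test, and lane $2i+1$ afterwards. All probes are constant on stages. For a cell, let $\pi$ be the fraction of the probes that pass through it. Clearly $\pi\le1-1/N$.

**Bounds.** Put

$$M=90An,\qquad K=JMT,\qquad H=N(2K+1).$$

Let $t\in[0,1]$ be the time within a stage, and let $u_i(t)=(-1)^{i-1}(2t-1)$. For $j\in\{2i-1,2i\}$ define

$$\delta_{jk}(t)=2\varphi'_{\lfloor j/2\rfloor,k}(u_i(t)).$$

This function is affine on each half of the stage and takes values in $[2,18A]$. It is constant on each half if there is no quadratic term.

On the lanes, $lb$ is given by Table 2, with $\gamma_{jk}$ defined below. Off the lanes, $lb=K$. The upper bounds are:

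- $ub=lb+\delta_{jk}=\pi\delta_{jk}$ on the guide cells of transfer stages;
- $ub=lb$ on all other guide cells;
- $ub=lb+H$ on the remaining cells.

**Guided trajectories.** A trajectory is *guided* if it uses only guide cells. In transfer $(k,i)$, it is on lane $2i-1$ until some time $t_{ki}\in[0,1]$ and on lane $2i$ afterwards. Every choice of these times obeys the rule of Section 3.1. We call $u_{ki}=u_i(t_{ki})$ the *parameters* of the trajectory.

For guided $h$, consider the integral of $w^h$ over the cell of transfer $(k,i)$ on lane $j$. It equals $\int_0^1lb+\int_0^{t_{ki}}\delta_{jk}$ for $j=2i-1$, and $\int_0^1lb+\int_{t_{ki}}^1\delta_{jk}$ for $j=2i$. Differentiating with respect to $t_{ki}$ shows that in both cases it has the form

$$(-1)^{\lfloor j/2\rfloor}\varphi_{\lfloor j/2\rfloor,k}(u_{ki})+\gamma_{jk} \tag{3}$$

with a constant $\gamma_{jk}$. This defines $\gamma_{jk}$. Evaluating at $t_{ki}=0$ shows that $N\gamma_{jk}$ is an integer and that $|\gamma_{jk}|\le27A$.

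Finally, let $h_z$ be the guided trajectory with $u_{ki}=z_k$ for all $k,i$, and let $X(z)$ be its packing.

### 3.3 Proof of Theorem 1

*Step 1: averaging over the probes.* We bound the regret from below by an average over alternatives, as in Chassein and Goerigk (2015) and Mastin et al. (2015). Put $\bar w=ub-\pi(ub-lb)$. By (1),

$$\frac1N\sum_{\text{probes }h'}\hat r(h,h')=L(h,\bar w)-\frac1N\sum_{\text{probes }h'}L(h',lb).$$

On both guide cells of a transfer stage, $\bar w=0$. On the other guide cells, $\bar w=lb\le K$. On every remaining cell, $\bar w\ge-K+H/N=K+1$.

The average therefore has the same value for all guided trajectories, and we call this value $\rho$. If $h$ spends total time $\mu(h)$ outside the guide cells, then (2) gives

$$r(h)\ \ge\ \frac1N\sum_{\text{probes }h'}\hat r(h,h')\ \ge\ \rho+\mu(h). \tag{4}$$

*Step 2: losses along the lanes.* Let $h$ be guided, and put $F_j(\tau)=\int_0^\tau w^h(2j,\tau')\,d\tau'$. The opening and closing stages cancel, as do the two stages of each test. The correction stages remove the constants in (3). Hence

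$$F_j(T)=(-1)^{\lfloor j/2\rfloor}\sum_{k=1}^n\varphi_{\lfloor j/2\rfloor,k}\big(u_{k,\lceil j/2\rceil}\big). \tag{5}$$

The opening stage contributes $M$ to $F_{2i}-F_{2i+1}$, and the first stage of test $(k,i)$ contributes $-M$. Thus

$$F_{2i}(\tau_{ki})-F_{2i+1}(\tau_{ki})=(-1)^i\sum_{l=1}^k\big(\varphi_{il}(u_{li})-\varphi_{il}(u_{l,i+1})\big). \tag{6}$$

Suppose that $h'$ uses only lanes and rises from lane $a$ to lane $b$. Let $\tau_j$ be the time at which it passes from lane $j$ to lane $j+1$, where some of these times may coincide. Then

$$L(h',w^h)=F_b(T)+\sum_{j=a}^{b-1}\big(F_j(\tau_j)-F_{j+1}(\tau_j)\big). \tag{7}$$

*Step 3: a small residual gives a small regret.* Let $h=h_z$ and $\eta=(4A+2)\operatorname{res}(z)$. By (5),

$$F_j(T)=\pm\Big((4A+1)\sum_kz_k+P_{\lfloor j/2\rfloor}(z)\Big),$$

so $|F_j(T)|\le\eta$. The right-hand side of (6) vanishes. By (7), every probe has loss at most $\eta$ under $w^h$. Since the average of $\hat r(h,h')$ over the probes is $\rho$, we obtain

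$$L(h,w^h)\le\rho+\eta. \tag{8}$$

We claim that $F_j-F_{j+1}\ge-2\eta$ at all times.

- During the opening stage, the difference grows from $0$ to $M$.
- Up to any time, the transfer and correction stages change each $F_j$ by at most $n(18A+27A)=M/2$ in absolute value. They cannot make the difference negative.
- Test $(k,i)$ lowers the difference only for $j=2i$. By (6), it then falls linearly from $M$ to $0$ and returns to $M$.
- During the closing stage, the difference decreases linearly to $F_j(T)-F_{j+1}(T)\ge-2\eta$.

Now let $h'$ be any trajectory. We have $w^h=K$ off the lanes and $|w^h|\le JM$ on them. If $h'$ spends a whole stage off the lanes, its loss is at least $K-(T-1)JM\ge0$.

Otherwise, $h'$ visits the lanes in non-decreasing order. Indeed, to get from level $2j$ to a level at most $2j-2$, it must spend a whole stage at level $2j-1$, namely the stage before it first arrives there. Replace every period off the lanes by the lane visited last, and an initial such period by the lane visited first. This does not increase the loss. By (7) and the claim, the loss is at least $-(2J-1)\eta$.

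Together with (2) and (8), this gives $r(h_z)\le\rho+2J\eta$.

*Step 4: a small regret gives a small residual.* In this step, $\mathcal O(\cdot)$ hides factors polynomial in $n,m,A$. Let $r(h)\le\rho+\varepsilon$. By (4), $\mu(h)\le\varepsilon$.

Define a guided trajectory $\tilde h$ as follows: in transfer $(k,i)$, it uses lane $2i-1$ while $h\le4i-2$, and lane $2i$ afterwards. Then $\tilde h$ and $h$ differ for a total time of at most $\varepsilon$. Since $\theta_i$ is the measure of $\{\tau:\kappa(\tau)<i\}$, corresponding facilities are at most $\varepsilon$ apart.

By (1) and (2), $\hat r(\tilde h,h')\le\rho+\mathcal O(\varepsilon)$ for every probe $h'$. These $N$ numbers have average $\rho$, so each is within $\mathcal O(\varepsilon)$ of $\rho$. Consequently, all probes have the same loss under $w^{\tilde h}$, up to $\mathcal O(\varepsilon)$.

Apply Step 2 to $\tilde h$, and compare the probe of test $(k,i)$ with the constant probe on lane $2i+1$. By (7), the sum in (6) is $\mathcal O(\varepsilon)$. Subtracting the sums for $k$ and $k-1$, and using $\varphi'_{ik}\ge1$, we get $u_{ki}-u_{k,i+1}=\mathcal O(\varepsilon)$.

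Put $z_k=u_{k1}$. All parameters of $\tilde h$ are then within $\mathcal O(\varepsilon)$ of those of $h_z$. By (5), the numbers

$$(-1)^i\Big((4A+1)\sum_kz_k+P_i(z)\Big),\qquad i=0,\dots,m+1,$$

agree up to $\mathcal O(\varepsilon)$. Since $m$ is even, the cases $i=0$ and $i=m+1$ give $\sum_kz_k=\mathcal O(\varepsilon)$. The other cases then give $P_i(z)=\mathcal O(\varepsilon)$.

*Step 5: scaling.* For a guided trajectory, each $\theta_i$ is a fixed integer, or a fixed integer plus one of the transfer times. Step 4 therefore also shows that the packing of $h$ is within $\mathcal O(\varepsilon)$ of $X(z)$.

Multiply all lengths and $R$ by $2$, multiply all bounds by $N$, and add an integer constant that makes the bounds positive. Regrets of packings, and $\rho$, are multiplied by $2N$. Facility $i$ is now at $(2i-1)T+2\theta_i$, which gives properties 1 and 2. Lemma 2, inequality (4), and Steps 3 and 4 give properties 3 and 4 for a polynomially bounded $\Gamma$. The description of the optimal solutions follows by taking $\varepsilon=0$. □

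**Observation 1.** The lower bounds in this proof use only the probes, which place all facilities at nodes, and realisations that equal $lb_e$ or $ub_e$ on each edge. The upper bound holds for all realisations between the bounds. Hence Theorem 1 remains true if arbitrary continuous functions $w_e$ are admitted. By increasing the added constant, we can also make every ratio $ub_e/lb_e$ as close to $1$ as we wish.

## 4 The Unknown Constant Demand Case

### 4.1 Paths

**Theorem 2.** *In the constant case, ($p$-MMR-EMCLP) is strongly NP-complete on paths with unit edge lengths. The minmax regret MCLP with finitely many sites and finitely many clients with interval weights is also strongly NP-hard on a line.*

**Proof.** Membership in NP follows from Lemma 1 and Proposition 1. Given an instance of positive 1-in-3 satisfiability, take the equation $|z_k|-1=0$ for each variable and $z_a+z_b+z_c+1=0$ for each clause. Theorem 1 gives an instance with polynomially bounded data, in which $r^*\le\rho$ if and only if the clauses can be satisfied.

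Every solution $z$ of this system is integral, so $X(z)$ consists of nodes. By Observation 1, the equivalence persists when both $X$ and $Y$ are restricted to nodes. Since $R$ is an integer, facilities at nodes cover an edge entirely if they cover its midpoint, and otherwise cover none of its demand. We may therefore move the demand of each edge to its midpoint. □

### 4.2 Trees

On a tree, edge demand makes even the deterministic problem hard. Suppose that a facility moves along a street and then turns into a side street. Its forward reach along the first street increases and then decreases. A chain of such facilities behaves like the folding ruler of Hopcroft et al. (1985). We join two chains whose lengths form superincreasing sequences, a source of hardness also used by Eggermont and Woeginger (2013).

Given integers $c_0,\dots,c_n$, let

$$\mathcal E=\Big\{\chi\in\{-1,1\}^n:\ \sum_{i=1}^nc_i\chi_i=c_0\Big\}.$$

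Put $p=2n$ and $B=3+\sum_{i=0}^n|c_i|$, and define $a_0,\dots,a_p$ by

$$a_{i-1}=2^iB+c_i,\qquad a_{p+1-i}=2^iB\qquad(1\le i\le n),\qquad a_n=-c_0.$$

Let $W=1+\sum_i|a_i|$ and $R=10(p+1)W$.

The tree has a *spine* $[0,\Lambda]$ with $\Lambda=2pR-\sum_ia_i$. For $i=1,\dots,p$, a *leg* of length $R+W$ is attached at $v_i=(2i-1)R-\sum_{j<i}a_j$. The density is $1$ on the spine and on the last $W$ units of each leg, and $0$ elsewhere. Write $g_0(X)$ for the covered demand, and put $g^\circ=\Lambda+\frac12\sum_ia_i$.

**Lemma 3.** *Every $X$ satisfies $g_0(X)\le g^\circ$. If $g_0(X)>g^\circ-\frac12$, the facilities can be numbered so that the following statements hold.*

1. *Facility $i$ is within distance $(p+1)W$ of $v_i$ and reaches no leg other than leg $i$. For $i\le n$, its distance from $v_i$ exceeds $1$.*
2. *Let $\sigma_i=1$ if facility $i$ is on the spine, and $\sigma_i=-1$ otherwise. Then $\chi_i=\sigma_i\sigma_{i+1}\cdots\sigma_n$ defines an element of $\mathcal E$.*

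*Conversely, every $\chi\in\mathcal E$ arises in this way from a solution with $g_0(X)=g^\circ$.*

**Proof.** Let $g_0(X)>g^\circ-\frac12\ge\Lambda$. The legs carry total demand $pW$, so at most $pW$ of the spine is uncovered. Number the facilities in the order of their nearest spine points $s_i$, and let $y_i$ be their distances from the spine.

Only the first $i-1$ facilities can cover spine points to the left of $s_i-R$. Hence $s_i-R\le2(i-1)R+pW$, and symmetrically $\Lambda-s_i-R\le2(p-i)R+pW$. This gives $|s_i-v_i|\le(p+1)W$. Moreover, $2pR-2\min\{y_i,R\}\ge\Lambda-pW$, so $y_i\le(p+1)W$. By the choice of $R$, facility $i$ lies on the spine or on leg $i$, and reaches no other leg.

Its reach along the spine is $[v_i-R+b_i,\ v_i+R-f_i]$, where $b_i=-f_i=s_i-v_i$ if it is on the spine, and $b_i=f_i=y_i$ if it is on the leg. In both cases $f_i=-\sigma_ib_i$ and $y_i=(b_i+f_i)/2$. Set $f_0=b_{p+1}=0$, and define the signed gaps

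$$\Delta_i=f_i+b_{i+1}-a_i,\qquad i=0,\dots,p.$$

The uncovered length of the spine is $\sum_i\max\{\Delta_i,0\}$, and $\sum_i\Delta_i=2\sum_iy_i-\sum_ia_i$. Therefore

$$g_0(X)\ \le\ \Lambda-\sum_i\max\{\Delta_i,0\}+\sum_iy_i\ =\ g^\circ-\frac12\sum_i|\Delta_i|, \tag{9}$$

with equality if all $y_i\le W$. Thus $g_0(X)\le g^\circ$ and $\sum_i|\Delta_i|<1$.

From the left, we have $b_1=a_0+\Delta_0$ and $b_{i+1}=a_i+\Delta_i+\sigma_ib_i$. For $i\le n$, this yields

$$b_i\ \ge\ a_{i-1}-\sum_{j<i-1}a_j-1\ >\ B,$$

which completes statement 1. It also yields $-f_n=\sum_{i=1}^n\chi_i(a_{i-1}+\Delta_{i-1})$. The symmetric recursion from the right gives $-b_{n+1}=\sum_{i=1}^n\chi'_i(a_{p+1-i}+\Delta_{p+1-i})$, where $\chi'_i=\sigma_{n+1}\cdots\sigma_{p+1-i}$.

Substituting both into the definition of $\Delta_n$ shows that the integer

$$B\sum_{i=1}^n2^i(\chi_i+\chi'_i)+\Big(\sum_{i=1}^nc_i\chi_i-c_0\Big) \tag{10}$$

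is a signed sum of $\Delta_0,\dots,\Delta_p$. It is therefore zero. The first term is a multiple of $B$ and the second has absolute value less than $B$, so both vanish. Hence $\chi\in\mathcal E$.

Conversely, given $\chi\in\mathcal E$, take $\chi'=-\chi$. This determines all the $\sigma_i$. Run the two recursions with zero gaps. They give $0<b_i\le W$ for $i\le n$ and $0<f_i\le W$ for $i>n$, so the required positions exist. Since (10) vanishes, also $\Delta_n=0$. Now (9) holds with equality and gives $g_0(X)=g^\circ$. □

**Theorem 3.** *In the constant case, the deterministic problem is NP-complete and ($p$-MMR-EMCLP) is $\Sigma_2^p$-complete. Both statements hold on general networks and on trees of maximum degree three. The $\Sigma_2^p$-hardness also holds in the linear case.*

**Proof.** Both memberships follow from Lemma 1. For $c_0=0$, Lemma 3 reduces Partition to the deterministic problem.

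For the regret problem, let $\psi(\xi,\zeta)$ be a Boolean formula with $\xi\in\{0,1\}^k$ and $k\ge1$. We must decide whether $\psi(\xi,\cdot)$ is unsatisfiable for some $\xi$. Let $\mathcal Z\subseteq\{0,1\}^{3k}$ consist of

- the vectors $(\xi,0^k,1^k)$ for all $\xi$;
- the vectors $(\mathbf 1-\xi,0^{2k})$ and $(\mathbf 1-\xi,1^{2k})$ for all $\xi$ such that $\psi(\xi,\cdot)$ is satisfiable.

Let $d_H$ denote the Hamming distance. Each vector of the second kind is at distance $2k$ from its partner. The vector $(\xi,0^k,1^k)$ is at distance at least $2k$ from some member of $\mathcal Z$ exactly when $\psi(\xi,\cdot)$ is satisfiable. The answer is therefore yes if and only if

$$\min_{Z\in\mathcal Z}\max_{Z'\in\mathcal Z}d_H(Z,Z')\le2k-1. \tag{11}$$

The vectors $(Z,\mathbf 1-Z)$ with $Z\in\mathcal Z$ are the projections of the accepted inputs of a circuit of polynomial size. Express each NAND gate with inputs $\alpha,\beta$ and output $\omega$ by $\alpha+\beta+2\omega-\omega'=2$, with a new binary variable $\omega'$, and require the output of the circuit to be $1$.

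Number the variables so that, for $j\le6k$, variable $2j-1$ is coordinate $j$ of $(Z,\mathbf 1-Z)$ and variable $2j$ is a dummy constrained to be $0$. Combine all equations into one, using powers of a sufficiently large integer as multipliers. Finally, encode the values $0,1$ by $\chi_i=1,-1$. This gives a set $\mathcal E$ as above. Since $\sigma_{2j-1}=\chi_{2j-1}\chi_{2j}=\chi_{2j-1}$, facility $2j-1$ is on its leg exactly when coordinate $j$ equals $1$.

Build the tree for $\mathcal E$ and multiply its densities by $12k$. For $j\le6k$, make the segment of leg $2j-1$ between depths $R-1$ and $R$ a separate edge with bounds $0$ and $1$. All other demand is known.

Call $X$ *tight* if $g_0(X)=g^\circ$. By Lemma 3, a solution with $g_0(X)>g^\circ-\frac12$ covers the $j$th uncertain edge entirely if $\sigma_{2j-1}=-1$, and not at all otherwise. In every realisation, it is thus no better than a tight solution with the same $\chi$. Any other solution loses at least $6k$ units of known demand. As the uncertain demand totals at most $6k$, it is no better than any tight solution.

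Both $X$ and $Y$ may therefore be assumed tight. If they encode $Z$ and $Z'$, the maximal regret of $X$ against $Y$ is the number of uncertain edges covered by $Y$ and not by $X$. This number is $d_H(Z,Z')$, in both the constant and the linear case. Hence $r^*$ equals the left-hand side of (11). □

**Observation 2.** The deterministic problem with constant demand is only weakly NP-hard on trees. For integer lengths and radius, the polytopes in Lemma 1 have inequalities $\pm x_i\pm x_j\le b$ and $\pm x_i\le b$ with integer $b$, so their vertices are half-integral. Cutting the tree into edges of length $1/2$ then gives a discrete MCLP, which the algorithm of Tamir (1996) solves in pseudo-polynomial time.

## 5 The Unknown Linear Demand Case

Linear bounds make the term $u^2$ available in Theorem 1. A standard transformation, which we call *lifting*, then encodes any system of integer polynomial equations and weak inequalities in $y\in[-1,1]^d$.

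Introduce a variable for each monomial, building it by successive products. A product $z_c=z_az_b$ is expressed, with one further variable $z_e$, by

$$2z_e-z_a-z_b=0,\qquad 4z_e^2-z_a^2-z_b^2-2z_c=0.$$

Every original polynomial is now affine in the variables. Replace each inequality $Q\ge0$ by $Q=B(1+z_e)$, where $z_e$ is new and $B$ is an integer larger than the sum of the absolute values of the coefficients of $Q$.

The result is a separable system. Projection onto $y$ maps its solutions bijectively onto those of the original system, and the inverse map is polynomial.

Suppose now that the original system consists only of equations $Q_a(y)=0$, with bounded degrees, coefficients and numbers of terms. Then lifting takes polynomial time and $A$ is bounded. Every $y$ in the cube lifts to a point with residual $\max_a|Q_a(y)|$. Conversely, each product is satisfied up to a constant multiple of the residual. So for every $z$ in the cube, its projection $y$ satisfies

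$$\max_a|Q_a(y)|=\mathcal O(\operatorname{res}(z)). \tag{12}$$

**Theorem 4.** *In the linear case, ($p$-MMR-EMCLP) is ∃ℝ-complete on paths. Hardness holds with unit edge lengths and polynomially bounded integer radius and bounds.*

**Proof.** By Proposition 1, a real vector $X$ with $r(X)\le\rho$ can be verified with polynomially many arithmetic operations and comparisons. Membership follows from Theorem A.1.

For hardness, take an instance of the problem in Theorem A.2. Substitute $(5+3y_i)/4$ for its $i$th variable and clear denominators. This gives equations $Q_a(y)=0$ on $[-1,1]^d$ of degree at most two, with bounded coefficients and numbers of terms. Lift them and apply Theorem 1. □

**Theorem 5.** *Let $S\subseteq[-1,1]^d$ be a non-empty set defined by finitely many integer polynomial equations and weak inequalities. There is an instance of the linear case on a path with unit edges, together with indices $i_1,\dots,i_d$ and nodes $v_1,\dots,v_d$, such that*

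$$X\mapsto(x_{i_1}-v_1,\dots,x_{i_d}-v_d)$$

*is a homeomorphism from the set of optimal solutions onto $S$. Its inverse is a polynomial map with rational coefficients.*

**Proof.** Lift the system and apply Theorem 1. The optimal solutions are the packings $X(z)$, where $z$ is the lift of a point $y\in S$. By property 2, $X(z)$ is affine in $z$, and each $y_k$ is the signed distance of a fixed facility from a fixed node. □

**Example 1.** Take $n=m=2$, $P_1=2z_1^2-1$ and $P_2=0$. Then $J=6$ and $T=38$. Theorem 1 gives a path with $3876$ unit edges, $R=38$ and $p=50$. There are exactly two optimal solutions, corresponding to $z_1=-z_2=\pm1/\sqrt2$.

**Corollary 1.** *In the linear case on paths with unit edges, the following hold.*

1. *For every real algebraic $\alpha\in[0,1]$, some instance has a unique optimal solution, and this solution has a facility at distance $\alpha$ from a node.*
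2. *For $\alpha=2^{-1/2^n}$, which has degree $2^n$, and for $\alpha=2^{-2^n}$, the instance can be chosen of size polynomial in $n$.*

**Proof.** For statement 1, define $S=\{\alpha\}$ by the minimal polynomial of $\alpha$ and a rational isolating interval. For statement 2, use $2y_0=1$ together with either $y_{j+1}^2=y_j$ and $y_n\ge0$, or $y_{j+1}=y_j^2$, for $0\le j<n$. The degree claim follows from Eisenstein's criterion applied to $y^{2^n}-2$. □

Thus no FDS, however large, can consist only of points of polynomially bounded algebraic degree. Optimal locations also need not be expressible by radicals. The next result shows that it does not help to ask only for their approximate positions. This is the distinction between being near an optimum and having a near-optimal value, which Etessami and Yannakakis (2010) studied for fixed points.

**Theorem 6.** *In the linear case on paths with unit edges, it is ∃ℝ-hard to compute an $X$ with $\|X-X^*\|_\infty\le\frac12$ for some optimal solution $X^*$. It is also ∃ℝ-hard to compute edges $e_1,\dots,e_p$ such that some optimal solution has its $i$th facility on $e_i$ for all $i$.*

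**Proof.** Start from the equations $Q_a(y)=0$ in the proof of Theorem 4. Let $\ell$ be their encoding length, which we may assume to be large, and put $\nu=\ell^2$. With new variables $s,t_0,\dots,t_\nu\in[-1,1]$, consider the system

$$s^2=1,\qquad 2t_0=1,\qquad t_{j+1}=t_j^2\quad(j<\nu),\qquad(1-s)t_\nu=0,\qquad(1+s)Q_a(y)=0\quad\text{for all }a.$$

Lift it and apply Theorem 1. Some facility $i$ has position $v+s$ in $X(z)$, for a fixed node $v$.

Suppose that the equations $Q_a=0$ have a solution in the cube. Then the new system has a solution. All its solutions have $t_\nu=2^{-2^\nu}\ne0$, and hence $s=1$. So every optimal solution has $x_i^*=v+1$.

Suppose that they have none. By Theorem A.3, $\sum_aQ_a^2\ge2^{-2^{\mathcal O(\ell)}}$ on the cube. A point with $s=-1$ and $t_j=2^{-2^j}$ violates only $(1-s)t_\nu=0$, and its lift has residual $2\cdot2^{-2^\nu}$. Put $\varepsilon=2\Gamma^2\,2^{-2^\nu}$. By Lemma 2 and properties 3 and 4, every optimal solution is within $\varepsilon$ of some $X(z)$ with $\operatorname{res}(z)\le\varepsilon$.

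If this $z$ had $s\ge0$, then (12) would give $Q_a(y)=\mathcal O(\varepsilon)$ for all $a$. Since $\Gamma$ is polynomial in $\ell$, this contradicts the lower bound on $\sum_aQ_a^2$. So $s<0$. As $s^2-1=\mathcal O(\varepsilon)$, we conclude that $|x_i^*-(v-1)|<1/10$.

The two cases can be distinguished from any point within $1/2$ of $x_i^*$, and from any edge that contains $x_i^*$. □

## 6 Conclusions and Outlook

We have determined the complexity of multi-facility minmax regret covering with edge demands on paths for both demand models, and on trees and general networks for constant demand. On a path, ∃ℝ-hardness arises from the combination of uncertainty, continuous location, and demand that varies within an edge. By Lemma 1 and Proposition 1, removing any one of these places the problem in NP. With all three present, there is no mixed-integer linear formulation computable in polynomial time unless NP = ∃ℝ.

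Three questions remain. The first is the exact class of the linear case on trees, for which we prove only the two lower bounds in Table 1. The second is the best approximation ratio for the regret on a path, which Theorem 6 does not address. The third is whether the problem on paths is fixed-parameter tractable in $p$.

## Appendix A Technical Notes

Partition and positive 1-in-3 satisfiability are NP-complete (Garey and Johnson, 1979). Deciding $\exists\xi\,\forall\zeta\ \neg\psi(\xi,\zeta)$ for a Boolean formula $\psi$ is $\Sigma_2^p$-complete (Stockmeyer, 1976). Section 5 also uses the following results.

**Theorem A.1** (Erickson et al., 2020). *A decision problem belongs to ∃ℝ if and only if it has a polynomial-time verifier on the real RAM whose certificate consists of polynomially many real numbers and integers.*

**Theorem A.2** (Abrahamsen et al., 2022). *It is ∃ℝ-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.*

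**Theorem A.3** (special case of Jeronimo et al., 2013, Theorem 1). *There is an absolute constant $c$ with the following property. Let $f$ be a polynomial of degree at most four in $d\ge2$ variables, with integer coefficients of absolute value at most $U\ge2$. If $f$ is positive on $[-1,1]^d$, then $f\ge U^{-2^{cd}}$ on $[-1,1]^d$.*
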